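\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,bm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The exact consensus time of asynchronous sum-weight gossip protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to first order, when the asynchronous sum-weight (push-sum) protocol can be stopped. We ask for a given relative accuracy at every node and for every nonnegative input. For arbitrary symmetric communication rates, under one condition on return probabilities, we prove that this consensus time is asymptotically equal to the uniform mixing time of the mean dynamics. On regular graphs with $N$ nodes, the condition says that the mixing time is of larger order than $\log N$. We deduce a necessary and sufficient criterion for cutoff. The condition cannot be dropped: on the fully connected graph, consensus takes $(3.6926\ldots+o(1))\log_2 N$ messages per node, about $2.66$ times the prediction of the mean dynamics.
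\end{abstract}

\section{Introduction}

Many distributed estimation and learning methods spend most of their communication on computing averages. Gossip algorithms do so through random local exchanges~\cite{boyd}. Sum-weight protocols~\cite{kempe,benezit} need no replies, so that no node ever waits. Each node holds a sum and a weight, sends half of both to a neighbor at random times, and uses their ratio as its estimate.

To use such a protocol, one has to decide when to stop it. Picard, Fellus and Garnier~\cite{picard} bound the error by a ratio: the Dobrushin coefficient of the product of the communication matrices, divided by the smallest entry of this product. They single out the denominator as the obstacle, and they study the diffusion time, before which it vanishes. This gives a necessary number of messages. A sufficient number is harder to obtain. Among $N$ nodes, some receive nothing for a long time and have very small weights, and the estimate must be correct at these nodes too.

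In this paper, we determine the \emph{consensus time} $\tau_\varepsilon$, the first time at which all estimates have relative error at most $\varepsilon$ for all nonnegative inputs. Let $T_\varepsilon$ be the same quantity for the deterministic protocol in which the random matrices are replaced by their mean. It is the uniform mixing time of a random walk, and can be read from the spectral decomposition of the network. Our main result is that
\begin{align*}
\tau_\varepsilon/T_\varepsilon\longrightarrow 1\quad\text{in probability}
\end{align*}
for every sequence of symmetric networks in which the return probabilities of the walk at time $T_\varepsilon/\log N$ tend uniformly to zero. Stopping at $(1+\eta)T_\varepsilon$ then fails with probability smaller than any power of $1/N$. This covers all regular graphs, of any degree, with $T_\varepsilon\gg\log N$. On these networks, asynchrony and small weights cost nothing to first order. At the scale $\log N$ they can have a cost, which we compute for fully connected graphs.

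The paper is organized as follows. Section~\ref{sec:rel} fixes notation and reviews earlier results. Section~\ref{sec:up} proves the generic upper bound. Section~\ref{sec:low} proves the matching lower bound, where graphs with small bottlenecked sets need a separate argument. Section~\ref{sec:full} treats fully connected graphs, and Section~\ref{sec:ex} gives examples.

\section{Related work}
\label{sec:rel}

A network is a set $V$ of $N$ nodes with symmetric rates $q_{ij}=q_{ji}\geq0$, $q_{ii}=0$, such that the pairs with $q_{ij}>0$ form a connected graph. Sampling a directed edge uniformly in an arbitrary undirected graph is of this form. So is sampling a sender and then one of its neighbors in a regular graph. Vector norms and inner products use the counting measure, operations such as $f^m$ act entrywise, and $\log$ is the natural logarithm. For an edge $e=\{i,j\}$ with an arbitrary fixed orientation, we write $\nabla f=f(j)-f(i)$.

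\subsection{Deterministic communications}

Let $Lf(i)=\frac12\sum_jq_{ij}(f(i)-f(j))$, so that $\ip{f}{Lf}=\frac12\sum_eq_e(\nabla f)^2$. Let $\lambda$ be the smallest positive eigenvalue of $L$. The matrix $H_t=e^{-tL}$ is symmetric and stochastic. We set
\begin{align*}
d(t)=\max_{i,k}|NH_t(i,k)-1|,\qquad \rho(t)=\max_i\|H_te_i\|_2=\max_iH_{2t}(i,i)^{1/2}.
\end{align*}
For $\varepsilon\in(0,1)$, the uniform mixing time $T_\varepsilon$ is defined by $d(T_\varepsilon)=\varepsilon$. The following facts are standard, see for instance~\cite{chen}.

\begin{proposition}
\label{p:det}
We have $\|H_tf\|_2\leq\rho(t)\|f\|_1$ and $\|H_tf\|_\infty\leq\rho(t)\|f\|_2$. The function $\rho$ is nonincreasing and log-convex, with $\rho(0)=1$ and $\rho\geq N^{-1/2}$. For $\eta\in[0,1]$,
\begin{gather}
\rho(t)\rho(u)\leq\rho(t+u),\qquad \rho(\eta t)\leq\rho(t)^\eta,\label{eq:rho}\\
d(t)=N\rho(t/2)^2-1\geq e^{-\lambda t},\qquad d(t+u)\leq e^{-\lambda u}d(t),\label{eq:d}\\
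d((1+\eta)T_\varepsilon)\leq\varepsilon^{1+\eta},\qquad d((1-\eta)T_\varepsilon)\geq\varepsilon^{1-\eta}.\label{eq:margin}
\end{gather}
\begin{IEEEproof}
The norm bounds follow from the triangle and Cauchy--Schwarz inequalities. Each $\|H_tf\|_2^2$ is a nonnegative combination of nonincreasing exponentials, hence log-convex, and this gives \eqref{eq:rho}. The matrix $H_t-\one\one^\top/N$ is positive semidefinite, so its largest entry in modulus is on the diagonal. Its trace is at least $e^{-\lambda t}$, and its diagonal entries decay at rate at least $\lambda$. This gives \eqref{eq:d}, hence $\lambda T_\varepsilon\geq\log(1/\varepsilon)$, and \eqref{eq:margin} follows.
\end{IEEEproof}
\end{proposition}

\subsection{Randomized gossip}

Node $i$ sends a message to node $j$ at the times of a Poisson clock of rate $q_{ij}$, and all clocks are independent. The communication matrix of this message is $I+\frac12e_i(e_j-e_i)^\top$. Let $P(t)$ be the product, from left to right, of the matrices of the messages sent up to time $t$. It is row stochastic and $\EE P(t)=H_t$. For an input $x$, the sums are $x^\top P(t)$ and the weights are $\omega(t)^\top=\one^\top P(t)$. The largest relative error, over all nodes and all nonzero inputs $x\geq0$, is
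\begin{align*}
\Err(t)=\max_{i,k}\left|\frac{NP_{ik}(t)}{\omega_k(t)}-1\right|,\qquad\text{and we set}\quad\tau_\varepsilon=\inf\{t:\Err(t)\leq\varepsilon\}.
\end{align*}
A message replaces the estimate of the receiver by a convex combination of two estimates, so $\Err$ is nonincreasing. By the law of large numbers, our results on times become results on numbers of messages after multiplication by $\sum_{i,j}q_{ij}$.

Kempe, Dobra and Gehrke~\cite{kempe} proved that $O(\log(N/\varepsilon))$ synchronous rounds suffice on the fully connected graph. On general graphs, almost sure convergence is due to B\'en\'ezit \emph{et al.}~\cite{benezit}. The rate of convergence as $t\to\infty$ on a fixed network is bounded in~\cite{iutzeler,kornyik}, and is related to a gap between Lyapunov exponents in~\cite{gerencser}. Such a rate does not locate $\tau_\varepsilon$ as $N$ grows. The finite time bounds of~\cite{rezaienia} rely on worst-case lower bounds for the weights and are far from the mixing time.

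Sharp times are known on particular graphs for pairwise averaging and for mean-field exchange models~\cite{chatterjee,caputo,caputo2}. They concern the $\ell^1$ or $\ell^2$ distance for one initial condition, and no random denominator is involved. Sau~\cite{sau} shows that pairwise averaging on the torus concentrates around its mean. To our knowledge, the first order of $\tau_\varepsilon$ was not known for any of the families treated here.

We use two classical tools. The first is time reversal. Let $M_t$ be the product of the communication matrices in the opposite order. For fixed $t$ it has the law of $P(t)$. Moreover, $f_t=M_tf$ is the Markov process in which a message $(i,j)$ replaces $f(i)$ by $(f(i)+f(j))/2$. This is the asymmetric gossip whose second moments are studied in~\cite{fagnani,frasca}. The second tool is the Burkholder--Rosenthal inequality~\cite{marinelli}. If $Z$ is a compensated Poisson integral with values in a Euclidean space, with predictable quadratic variation $\langle Z\rangle$, then for $p\geq2$
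\begin{align}
\EE|Z_s-Z_0|^p\leq C_p\Big(\EE\langle Z\rangle_s^{p/2}+\EE\sum_{r\leq s}|Z_r-Z_{r-}|^p\Big),\label{eq:BR}
\end{align}
where $C_p$ does not depend on the dimension.

\section{Consensus time generic bound}
\label{sec:up}

We consider a sequence of networks with $N\to\infty$. We fix $\varepsilon\in(0,1)$ and write $T=T_\varepsilon$. Our hypothesis is
\begin{align}
\rho(T/\log N)\longrightarrow0.\tag{H}\label{H}
\end{align}
By \eqref{eq:rho}, it implies $\rho(cT/\log N)\to0$ for every $c>0$.

Below, $p\geq2$ is a fixed power of two, and the constants $C$ depend only on $p$. For a random vector we write $\|\xi\|_{p,m}=(\EE\|\xi\|_m^p)^{1/p}$. We write $X\prec Y$ if, for all $\eta,D>0$, we have $\Pr[X>N^\eta Y]\leq N^{-D}$ for large $N$, uniformly over the nodes and deterministic vectors involved. By Markov's inequality, this holds if $Y$ is deterministic and $\|X\|_{L^p}\leq N^{1/p+o(1)}Y$ for every $p$.

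The entries of $P(t)$ need not be close to their means, since the weights keep fluctuating. We therefore cut the product into a short first block, a long middle block and a short last block. The short blocks will spread every row and every normalized column over polynomially many nodes. Between two such vectors, the middle block can be replaced by its mean.

We start with moment bounds that hold on every network.

\begin{proposition}
\label{p:diss}
Let $s>0$, $w\in[0,1]^V$ and $w_r=H_{s-r}w$. For $m\in\{2,4,8,\dots,p\}$, set $\delta_m(a,b)=\frac{a^m+b^m}{2}-(\frac{a+b}{2})^m$ and
\begin{align*}
D_m=\int_0^s\sum_{i,j}q_{ij}w_r(i)\,\delta_m(f_r(i),f_r(j))\,dr,\qquad\sigma_m=\ip{w_0}{f^m}^{1/m}.
\end{align*}
Then $\EE D_p\leq\sigma_p^p$ and $\EE D_2^{p/2}\leq C\max_m\sigma_m^p$.
\begin{IEEEproof}
Since $\partial_rw_r=Lw_r$ and $L$ is symmetric, the drift of $\ip{w_r}{f_r^m}$ is minus the integrand of $D_m$. Adding the integral up to time $r$ gives a martingale $Z$ with $Z_0=\sigma_m^m$ and $Z_s\geq D_m$. The first claim follows.

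At a message $(i,j)$, with $a=f(i)$ and $b=f(j)$, the martingale jumps by $w_r(i)((\frac{a+b}2)^m-a^m)$. For even $n\geq2$,
\begin{align*}
\Big|\Big(\frac{a+b}2\Big)^m-a^m\Big|^n\leq C(a-b)^2(|a|+|b|)^{mn-2}\leq C\delta_{mn}(a,b),
\end{align*}
where the last step follows by expanding $\delta_{mn}$ in powers of $a+b$ and $a-b$. Also $w_r^n\leq w_r$. For $m<p$, we use this with $n=2$ and $n=p/m$ in \eqref{eq:BR} and get
\begin{align*}
\|D_m\|_{L^{p/m}}\leq\sigma_m^m+C\|D_{2m}\|_{L^{p/2m}}^{1/2}+C\sigma_p^m.
\end{align*}
Downward induction from $m=p$ gives the second claim.
\end{IEEEproof}
\end{proposition}

We call $\xi=f_s-H_sf$ the \emph{noise} of a block of length $s$ started from $f$.

\begin{proposition}
\label{p:noise}
For all $s,v\geq0$ and all vectors $a,f$,
\begin{align}
\|\ip{a}{\xi}\|_{L^p}&\leq C\min\big(\|a\|_\infty\|f\|_2,\ \|a\|_2\|f\|_\infty\big),\label{eq:scalar}\\
\|H_v\xi\|_{p,m}&\leq C\rho(v)\|f\|_m\qquad\text{for }m\in\{2,p\}.\label{eq:vector}
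\end{align}
\begin{IEEEproof}
The vector $H_v\xi$ is the increment over $[0,s]$ of the martingale $H_{v+s-r}f_r$, which jumps by $\frac12(f(j)-f(i))H_{v+s-r}e_i$ at a message $(i,j)$. Note that $(x-y)^2=4\delta_2(x,y)$ and $|x-y|^p\leq C\delta_p(x,y)$. Apply \eqref{eq:BR} and Proposition~\ref{p:diss} with $w=\one$, for which $\sigma_m=\|f\|_m\leq\|f\|_2$. This proves \eqref{eq:vector} for $m=2$. The same argument for the martingale $\ip{H_{s-r}a}{f_r}$ proves the first bound in \eqref{eq:scalar}.

Now take $w=a^2/\|a\|_2^2$. By Jensen's inequality, $(H_{s-r}a)^2\leq\|a\|_2^2w_r$ and $\sigma_m\leq\sigma_p$. The same steps give
\begin{align*}
\EE|\ip a\xi|^p\leq C\|a\|_2^{p-2}\ip{a^2}{H_sf^p}.
\end{align*}
This contains the second bound in \eqref{eq:scalar}. Summing it over $a=H_ve_i$, $i\in V$, and using $\sum_iH_v(i,j)^2\leq\rho(v)^2$, gives \eqref{eq:vector} for $m=p$.
\end{IEEEproof}
\end{proposition}

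In particular, on every network and at every time,
\begin{align}
\|M_tf\|_2\prec\|f\|_2,\qquad\max_k\omega_k(t)\prec1.\label{eq:always}
\end{align}
The second bound is \eqref{eq:scalar} with $a=\one$ and $f=e_k$.

Next we show that the noise is small once the walk has had time to spread. For later use, we include the process \emph{killed} outside a set $U$, in which $f$ vanishes off $U$ and only messages with sender in $U$ are applied. Its matrix $M_t^U$ is entrywise at most $M_t$. Its mean is $e^{-tL_U}$, where $L_U$ is the restriction of $L$ to $U\times U$.

\begin{proposition}
\label{p:small}
If $s=s(N)$ satisfies $\rho(s)\to0$, there is $\kappa=\kappa(N,p)\to0$ such that $\|\xi\|_{p,m}\leq\kappa\|f\|_m$ for all $f$ and $m\in\{2,p\}$. For $p=m=2$, this also holds for the killed process, uniformly in $U$.
\begin{IEEEproof}
Let $\|f\|_2=1$, $F(r)=\EE\|f_r\|_2^2$ and $n(r)=F(r)-\|H_rf\|_2^2=\EE\|f_r-H_rf\|_2^2$. Symmetry of the rates gives $-F'\geq\frac14\EE\sum_{i,j}q_{ij}(f_r(i)-f_r(j))^2$, the sum being over the messages that are applied. Computing the variance of the martingale above, we get
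\begin{align*}
n(r)\leq\int_0^r\rho(r-u)^2\,(-F'(u))\,du.
\end{align*}
Cut $[s-s/J,s]$ into $J$ equal intervals. On one of them, with right end $r$, the function $F$ drops by at most $1/J$. Hence $n(r)\leq1/J+\rho(s/J^2)^2$. Since $z^{1-1/J}-z\leq1/J$ on $[0,1]$, the spectral theorem gives $\|H_rf\|_2^2-\|H_sf\|_2^2\leq1/J$. As $F(s)\leq F(r)$,
\begin{align*}
n(s)\leq2/J+\rho(s)^{2/J^2}.
\end{align*}
Since $J$ is arbitrary, this settles the case $p=m=2$. For the killed process, replace $H_t$ by $e^{-tL_U}$, which is symmetric and entrywise smaller.

For $m=2$ and general $p$, apply H\"older's inequality between this bound and \eqref{eq:vector} with $v=0$ and exponent $2p$. For $m=p$, apply the Riesz--Thorin theorem to the linear map $f\mapsto\xi$, using $\|\xi\|_\infty\leq2\|f\|_\infty$.
\end{IEEEproof}
\end{proposition}

By iterating over $\log N$ blocks, we find that the random product smooths as well as its mean, up to a subpolynomial factor.

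\begin{proposition}
\label{p:smooth}
Assume \eqref{H}, and let $t=rT$ with $r\geq0$ fixed. Then
\begin{align*}
\|M_tf\|_{p,2}\leq N^{o(1)}\rho(t)\|f\|_1,\qquad\|M_tf\|_{p,p}\leq N^{1/p+o(1)}\rho(t)\|f\|_2.
\end{align*}
Consequently $\|M_tf\|_2\prec\rho(t)\|f\|_1$, $\|M_tf\|_\infty\prec\rho(t)\|f\|_2$ and $P_{ik}(t)\prec\rho(t/2)^2$.
\begin{IEEEproof}
We may assume $r>0$. Let $n=\lceil\log N\rceil$ and $s=t/n$, so that $\rho(s)\to0$. Set $F=\|f\|_1$ for the first bound, where $m=2$, and $F=N^{1/p}\|f\|_2$ for the second, where $m=p$. In both cases $\|H_uf\|_m\leq F\rho(u)$. If $\xi_l$ is the noise of the $l$-th block, then
\begin{align}
f_{ls}=H_{ls}f+\sum_{j=0}^{l-1}H_{js}\xi_{l-j}.\label{eq:duhamel}
\end{align}
Let $X_l=\|f_{ls}\|_{p,m}$ and $k_j=\min(\kappa,C\rho(js))$, with $C\geq1$. We apply Propositions~\ref{p:noise} and~\ref{p:small} conditionally on the start of each block. Since $H_u$ contracts $\ell^m$, this gives
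\begin{align*}
X_l\leq F\rho(ls)+\sum_{j=0}^{l-1}k_jX_{l-1-j}.
\end{align*}
Unrolling the recursion and using \eqref{eq:rho},
\begin{align*}
\frac{X_n}{F}\leq\sum_{l=0}^n\ \sum_{j_0+\dots+j_l=n-l}\rho(j_0s)\,k_{j_1}\cdots k_{j_l}\leq\sum_{l=0}^n\binom nl\min\big(\kappa^l,\ C^l\rho((n-l)s)\big).
\end{align*}
Fix $\eta\in(0,1)$. The terms with $l>\eta n$ add up to at most $2^n\kappa^{\eta n}$, which is below $1/N\leq\rho(t)$ for large $N$. For $l\leq\eta n$, we have $\rho((n-l)s)\leq\rho(t)^{1-\eta}\leq N^{\eta/2}\rho(t)$, and $\sum_{l\leq\eta n}\binom nlC^l\leq(eC/\eta)^{\eta n}$. Letting $\eta\to0$ proves the moment bounds. The bound on the entries follows by applying them to the two halves of $[0,t]$.
\end{IEEEproof}
\end{proposition}

We now turn to the denominators. The weight $\omega_k(t)$ has the law of $\|M_te_k\|_1$, and the smallest weight in the network may be very small. We show that every column is spread out relative to its own weight, however small that weight is.

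\begin{proposition}
\label{p:weights}
Let $f$ be a probability vector. On every network,
\begin{align}
\Pr\big[\inf_t\|f_t\|_1\leq4^{-l}\big]\leq(4/5)^l\qquad\text{for all integers }l\geq0.\label{eq:tight}
\end{align}
Under \eqref{H}, for each $r>0$ there is $c>0$ such that $\|f_{rT}\|_2/\|f_{rT}\|_1\prec N^{-c}$.
\begin{IEEEproof}
The process $\|f_t\|_1$ is a martingale with variance $\EE D_2\leq\|f\|_2^2\leq1$, where $w=\one$. By Doob's inequality applied to $(3-\|f_t\|_1)^2$, it ever reaches $[0,1/2]$ with probability at most $4/5$. When it first does so it exceeds $1/4$, because one message at most halves it. The strong Markov property and linearity give \eqref{eq:tight}.

For the second claim, let $n=\lfloor\frac r{16}\log_2N\rfloor$ and $s=rT/n$. Set $R=\|f\|_2$ and $R'=\|f_s\|_2/\|f_s\|_1\leq1$. We claim that for large $N$, uniformly in $f$,
\begin{align}
\|R'\|_{L^p}\leq R/2+4N^{-1/4}.\label{eq:contract}
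\end{align}
We have $\|H_Tf\|_2\leq\rho(T/2)\leq\sqrt{2/N}$. If $R\geq2N^{-1/4}$, log-convexity of $u\mapsto\|H_uf\|_2$ gives $\|H_sf\|_2\leq RN^{-s/(4T)}\leq R/16$. Thus $\|H_sf\|_2\leq R/16+2N^{-1/4}$ in all cases. By \eqref{eq:scalar} with $a=\one$ and exponent $2p$, we have $\Pr[\|f_s\|_1<1/2]\leq CR^{2p}$. Off this event $R'\leq2\|f_s\|_2$, so Proposition~\ref{p:small} gives
\begin{align*}
\|R'\|_{L^p}\leq(1/8+2\kappa)R+4N^{-1/4}+CR^2.
\end{align*}
This proves \eqref{eq:contract} when $R$ is at most a constant $R_0=R_0(p)$. If $R>R_0$, note that $\|f_s\|_2\leq\rho(s)+\|\xi\|_2\to0$ in probability. By \eqref{eq:tight}, $R'\to0$ in probability, uniformly in $f$. Since $R'\leq1$, we get $\|R'\|_{L^p}\leq R_0/2$ for large $N$, and \eqref{eq:contract} holds again.

Iterating \eqref{eq:contract}, with renormalization after each block, bounds the $L^p$ norm of $\|f_{rT}\|_2/\|f_{rT}\|_1$ by $2^{-n}+8N^{-1/4}$. We can take $c=\min(r/16,1/4)$.
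\end{IEEEproof}
\end{proposition}

To prove our theorems, it suffices to extract from any subsequence a further subsequence along which they hold. By Helly's theorem, we may therefore assume that
\begin{align*}
\rho(rT)=N^{-g(r)+o(1)}\qquad\text{for every }r\geq0.
\end{align*}
The function $g$ is concave and nondecreasing, with $g(0)=0$ and $g=1/2$ on $[1/2,\infty)$. It is thus continuous on $(0,\infty)$, and $g(r)\geq\min(r,1/2)$. The next proposition controls the middle block.

\begin{proposition}
\label{p:middle}
Assume \eqref{H}. Let $\chi$ be a nondecreasing function, and consider a family of probability vectors $a$ such that $\|M_{rT}a\|_2\prec N^{-\chi(r)}$ for each $r\geq0$. Let $0<t'<t$ and $\gamma>0$. Suppose that for every $u\in[0,t'/2]$ there is $w\in[0,t'-u]$ with
\begin{align}
\chi(u)+\chi(w)+g(t'-u-w)\geq\gamma.\label{eq:three}
\end{align}
Then $|\ip{a}{(M_{tT}-H_{tT})b}|\prec N^{-\gamma}$ for all $a,b$ in the family.
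\begin{IEEEproof}
By Proposition~\ref{p:smooth}, $\|M_{rT}a\|_\infty\prec N^{-\chi(w)-g(r-w)}$ for $w\leq r$. Taking expectations, $H_{rT}a$ obeys the same $\ell^2$ and $\ell^\infty$ bounds up to $N^{o(1)}$. Cut $[0,tT]$ into $J$ equal blocks, where $J$ is fixed and $t-t/J\geq t'$. By \eqref{eq:duhamel}, the quantity to bound is a sum of $J$ terms $\ip{H_{vT}a}{\xi}$, where $\xi$ is the noise of the block started from $M_{uT}b$, and $u+v=t-t/J$. By \eqref{eq:scalar},
\begin{align*}
|\ip{H_{vT}a}{\xi}|\prec\min\big(\|H_{vT}a\|_\infty\|M_{uT}b\|_2,\ \|H_{vT}a\|_2\|M_{uT}b\|_\infty\big).
\end{align*}
If $u\leq v$, let $u'=\min(u,t'/2)$ and take $w$ from \eqref{eq:three} for $u'$. Since $v\geq t'-u'$, the first product is $\prec N^{-\chi(u)-\chi(w)-g(v-w)}\leq N^{-\gamma}$. If $v<u$, use the second product in the same way.
\end{IEEEproof}
\end{proposition}

We can now give the stopping time.

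\begin{theorem}
\label{t:up}
Under \eqref{H}, for all $\eta,D>0$ and all large $N$,
\begin{align*}
\Pr[\tau_\varepsilon>(1+\eta)T_\varepsilon]\leq N^{-D}.
\end{align*}
\begin{IEEEproof}
Let $\eta<1$, and write $P((1+3\eta)T)=AMB$, where the three independent blocks have lengths $\eta T$, $(1+\eta)T$ and $\eta T$. Let $a_i$ be the $i$-th row of $A$, and let $b_k=Be_k/\|Be_k\|_1$. Then
\begin{align*}
\frac{NP_{ik}}{\omega_k}=\frac{N\ip{a_i}{Mb_k}}{\sum_j\ip{a_j}{Mb_k}}.
\end{align*}
Each statement below holds for all $i,k$ outside an event of probability smaller than any power of $1/N$.

Proposition~\ref{p:smooth} gives $\|a_i\|_2^2\leq\|a_i\|_\infty\prec N^{-\eta}$. Together with Proposition~\ref{p:weights}, this shows that all $a_i$ and $b_k$ have $\ell^2$ norm at most $N^{-c}$, for some $c>0$. We condition on $A$ and $B$. By \eqref{eq:always} and Proposition~\ref{p:smooth}, we may use Proposition~\ref{p:middle} with $\chi=\max(c,g)$. Take $t'=1+\eta/2$ and $w=(t'-u)/2$. The left side of \eqref{eq:three} is at least
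\begin{align*}
\max(c,\min(u,1/2))+\min(t'-u,1)\geq1+\min(c,\eta/4).
\end{align*}
Hence $\ip{a_i}{Mb_k}=\ip{a_i}{h_k}+o(1/N)$, where $h_k=H_{(1+\eta)T}b_k$.

By \eqref{eq:margin}, $\|Nh_k-\one\|_\infty\leq\varepsilon^{1+\eta}$. Since $a_i$ is a probability vector, the numerator is within $\varepsilon^{1+\eta}+o(1)$ of $1$. The denominator is $\ip{\one}{Ah_k}+o(1)$. The vector $h_k$ is independent of $A$ and has $\ell^2$ norm at most $2N^{-1/2}$, so \eqref{eq:scalar} gives $\ip{\one}{Ah_k}=1+o(1)$. Thus $\Err((1+3\eta)T)\leq\varepsilon^{1+\eta}+o(1)<\varepsilon$, and $\eta$ is arbitrary.
\end{IEEEproof}
\end{theorem}

\section{Matching lower bound}
\label{sec:low}

We must now rule out that the random protocol is faster than its mean. This does not follow from Jensen's inequality, because $H_t$ could be dominated by rare sequences of messages. We distinguish two cases according to the shape of $g$.

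\subsection{Case of a nonlinear profile}

\begin{proposition}
\label{p:nonlin}
Assume \eqref{H}, and suppose that $g$ is not linear on $[0,1/2]$. Then for all small $\eta>0$, we have $\Pr[\Err((1-3\eta)T)\leq\varepsilon]\to0$.
\begin{IEEEproof}
Let $\sigma=1-\eta$ and $t=\sigma-2\eta$. We take $\eta\leq1/5$ small enough that $g$ is not linear on $[0,\sigma/2]$. Let $a_i=H_{\eta T}e_i$. The vector $M_{rT}a_i$ has the law of a conditional expectation of $M_{(r+\eta)T}e_i$. By Jensen's inequality and Proposition~\ref{p:smooth}, we may use Proposition~\ref{p:middle} with $\chi(r)=g(r+\eta)$.

For $u\leq t/2$, put $v=u+\eta\in[\eta,\sigma/2]$ and $w=(\sigma-v)/2-\eta\geq0$. Then
\begin{align*}
\chi(u)+\chi(w)+g(t-u-w)=g(v)+2g\Big(\frac{\sigma-v}2\Big)>2g(\sigma/2),
\end{align*}
because $g$ lies strictly above its chord on $(0,\sigma/2)$. By continuity and compactness, \eqref{eq:three} holds for some $t'<t$ and some $\gamma>2g(\sigma/2)$.

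Let $k$ maximize $h=H_{\sigma T}(k,k)=N^{-2g(\sigma/2)+o(1)}$, and write $P=P(tT)$. With probability tending to one, $\ip{a_i}{Pa_k}=H_{\sigma T}(i,k)+o(h)$ for all $i$. If also $\Err(tT)\leq\varepsilon$, then $P\leq(1+\varepsilon)\one\omega^\top/N$ entrywise. Since $\sum_ia_i=\one$, this gives
\begin{align*}
h-o(h)\leq\ip{a_k}{Pa_k}\leq\frac{1+\varepsilon}N\sum_i\ip{a_i}{Pa_k}=\frac{1+\varepsilon}N+o(h).
\end{align*}
This is impossible for large $N$, since $Nh\geq1+\varepsilon^{1-\eta}$ by \eqref{eq:margin}.
\end{IEEEproof}
\end{proposition}

\subsection{Case of bottlenecked graphs}

When $g$ is linear, we will see that the mixing time is set by a small set which the walk leaves slowly. The noise can then accumulate, and the previous argument fails. We show instead that the mass in such a set typically decays no faster than its mean. We use the logarithmic functional introduced by Nash~\cite{nash}. Differentiating it loses a constant factor in the rate, which we recover with a change of measure on each block. Write $\theta=(\log N)/T$.

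\begin{proposition}
\label{p:trap}
Assume \eqref{H}. Let $U\subset V$ be such that the smallest eigenvalue $\Lambda$ of $L_U$ is at most $2\theta$. Let $f=1$ on $U$ and $f=1/N$ elsewhere. For fixed $r\in(0,1]$,
\begin{align*}
\EE\log\|f_{rT}\|_\infty\geq-\Lambda rT-o(\log N).
\end{align*}
\begin{IEEEproof}
Let $\varphi\geq0$ be a unit eigenvector of $L_U$ for $\Lambda$, extended by zero, and let $\mu=\varphi^2$. We bound $Y(t)=\EE\ip{\mu}{\log f_t}$ from below. Note that $Y(0)=0$ and $Y\leq0$. For any vector $h$, expanding the squares gives the ground state identity
\begin{align}
\sum_eq_e(\nabla(\varphi h))^2=2\Lambda\ip{\mu}{h^2}+\sum_eq_e\varphi_i\varphi_j(\nabla h)^2.\label{eq:ground}
\end{align}
The constants $c,C$ in this proof are absolute.

\emph{Step 1: an energy bound.} For $f>0$ and $e=\{i,j\}$, put $z_e=|\nabla\log f|$, $m_e=\mu_i+\mu_j$ and
\begin{align*}
I(f)=\sum_eq_e\big[m_e\min(1,z_e^2)+\min(\mu_i,\mu_j)(z_e-1)_+\big].
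\end{align*}
The two messages along an edge with $m_e>0$ contribute $q_em_e(\log\cosh x-xy)$ to the drift of $\ip\mu{\log f}$, where $x=\frac12\nabla\log f$ and $y=\nabla\mu/m_e\in[-1,1]$. We have
\begin{align*}
\log\cosh x-xy\geq c\big[\min(1,x^2)+(1-|y|)(|x|-\tfrac12)_+\big]-Cy^2.
\end{align*}
For $|x|\leq2$, this follows from $\log\cosh x\geq x^2/4$. For $|x|>2$, the left side is at least $(1-|y|)|x|-\log2$, and we treat $|y|\leq1/2$ and $|y|>1/2$ separately. Moreover, $m_e(1-|y|)=2\min(\mu_i,\mu_j)$ and $m_ey^2\leq2(\nabla\varphi)^2$. Hence $Y'\geq c\,\EE I(f_t)-C\theta$. Since $Y\leq Y(0)$, for all $t$ we get
\begin{align}
Y'(t)\geq-C\theta,\qquad\int_0^t\EE I(f_u)\,du\leq C\theta t.\label{eq:nash}
\end{align}
We also note that for $B\geq1$,
\begin{align}
\sum_eq_e\varphi_i\varphi_j\min(1,z_e^2/B)\leq B^{-1/4}I(f).\label{eq:quarter}
\end{align}
This is clear for the edges with $z_e\leq1$. For the others, use $\min(1,z_e^2/B)\leq B^{-1/4}\sqrt{z_e}$ and $2\varphi_i\varphi_j\sqrt{z_e}\leq\max(\mu_i,\mu_j)+z_e\min(\mu_i,\mu_j)$.

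Fix a large constant $K$. Set $s=K/\theta$ and $t=rT-s$, so that $s\leq t$ for large $N$. Let $t_0$ be uniform on $[0,t]$ and independent of the messages. From now on, $\EE$ also averages over $t_0$. By \eqref{eq:nash}, $\EE I(f_{t_0+u})\leq C\theta$ for $u\leq s$. We study the loss $v_u=\log(f_{t_0}/f_{t_0+u})$.

\emph{Step 2: large losses.} We show that there is $B=B(K)$ with
\begin{align}
\EE\ip\mu{(v_s-B)_+}\leq1.\label{eq:tail}
\end{align}
For $b\geq0$, define
\begin{align*}
G_b(u)=\ip\mu{\log(1+e^{v_u-b})},\qquad\psi_b=\frac{e^{v_u-b}}{1+e^{v_u-b}},\qquad\bar G=\frac1B\int_0^BG_b\,db.
\end{align*}
Write $f=f_{t_0+u}$. A message $(i,j)$ multiplies $e^{v_u(i)}$ by $1-\tanh x$, where $x=\frac12\log(f(j)/f(i))$. It thus changes $G_b$ by $\mu_i\log(1-\psi_b(i)\tanh x)\leq-\mu_i\psi_b(i)\tanh x$. Since $|\nabla(\mu\psi_b)|\leq\sqrt{2m_e}\,|\nabla(\varphi\sqrt{\psi_b})|$, the Cauchy--Schwarz inequality and \eqref{eq:ground} bound the drift of $G_b$ by
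\begin{align*}
\sum_eq_e|\nabla(\mu\psi_b)|\tanh(z_e/2)\leq\sqrt{2I(f)}\,\Big(2\Lambda\ip\mu{\psi_b}+\sum_eq_e\varphi_i\varphi_j\big(\nabla\sqrt{\psi_b}\big)^2\Big)^{1/2}.
\end{align*}
We average over $b\in[0,B]$. The average of $\ip\mu{\psi_b}$ is at most $\min(1,G_0/B)$. The derivative of $x\mapsto(e^x/(1+e^x))^{1/2}$ has $L^2(\mathbb R)$ norm at most $1$, so the average of $(\nabla\sqrt{\psi_b})^2$ is at most $\min(1,(\nabla v_u)^2/B)$. We apply \eqref{eq:quarter} to $f_{t_0}$ and to $f_{t_0+u}$, and use the Cauchy--Schwarz inequality once more:
\begin{align*}
\frac d{du}\EE\bar G\leq C\theta\big(\min(1,\EE G_0/B)+B^{-1/4}\big)^{1/2},\qquad\bar G(0)\leq1/B.
\end{align*}
For $B=1$ we have $G_0\leq\bar G+1$, and so $\EE G_0(u)\leq CK$ for $u\leq s$. For general $B$, this yields $\EE\bar G(s)\leq1/B+CK(K/B+B^{-1/4})^{1/2}$. As $\bar G(s)\geq\ip\mu{(v_s-B)_+}$, we obtain \eqref{eq:tail} for $B$ large.

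\emph{Step 3: bounded losses.} Condition on $t_0$ and on $f=f_{t_0}$. Let $M$ be the matrix of the next block of length $s$, and let $M^U$ be its killed version. Define a probability measure on triples $(i,j,\text{messages of the block})$ by giving them the weight
\begin{align*}
e^{\Lambda s}\varphi_iM^U_{ij}\varphi_j
\end{align*}
with respect to the original law of the messages, and let $\EE^*$ be its expectation. Since $\EE M^U$ is symmetric, the pair $(i,j)$ is exchangeable. Hence $\Delta=\log(f(i)/\varphi_i)-\log(f(j)/\varphi_j)$ has a symmetric law. The variable $Z=v_s(i)-\Lambda s-\Delta$ satisfies
\begin{align*}
\EE^*e^Z\leq\EE\sum_{i}\mu_i\frac{\sum_{j\in U}M^U_{ij}f(j)}{(Mf)(i)}\leq1,
\end{align*}
so $\EE^*Z_+\leq1$. Let $[x]=\max(-B,\min(x,B))$. Then $[v_s(i)]\leq[\Delta]+\Lambda s+Z_+$, which gives $\EE^*[v_s(i)]\leq\Lambda s+1$.

Compare this measure with the one in which $i$ has law $\mu$ and is independent of the messages. The density of $(i,\text{messages})$ is $W(i)=e^{\Lambda s}(M^U\varphi)(i)/\varphi_i$. By Proposition~\ref{p:small}, $\EE\ip\mu{(W-1)^2}\leq e^{4K}\kappa^2\to0$. Since $B$ is fixed, $\EE\ip\mu{[v_s]}\leq\Lambda s+1+o(1)$, uniformly in $f$. Together with \eqref{eq:tail}, this gives $\EE\ip\mu{v_s}\leq\Lambda s+3$ for large $N$.

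\emph{Step 4: summing the losses.} By the first bound in \eqref{eq:nash},
\begin{align*}
\EE\ip\mu{v_s}=\frac1t\Big(\int_0^sY-\int_t^{t+s}Y\Big)\geq\frac st\big(-Y(rT)-CK\big).
\end{align*}
Therefore $-Y(rT)\leq\Lambda rT+3(\log N)/K+CK$. Since $K$ is arbitrary and $\log\|f_{rT}\|_\infty\geq\ip\mu{\log f_{rT}}$, the result follows.
\end{IEEEproof}
\end{proposition}

We can now prove our main result.

\begin{theorem}
\label{t:main}
Let $\varepsilon\in(0,1)$. For every sequence of networks satisfying \eqref{H},
\begin{align*}
\tau_\varepsilon/T_\varepsilon\longrightarrow1\quad\text{in probability.}
\end{align*}
\begin{IEEEproof}
By Theorem~\ref{t:up} and Proposition~\ref{p:nonlin}, it remains to prove the lower bound when $g(r)=r$ on $[0,1/2]$.

We first find the bottlenecked set by a standard truncation, as in~\cite{goel}. Fix $r_0\in(0,1/4)$, and choose $h=H_{r_0T}e_k$ with $\|h\|_2=\rho(r_0T)=N^{-r_0+o(1)}$. By log-convexity of $u\mapsto\|H_ue_k\|_2$,
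\begin{align*}
\frac{\ip h{Lh}}{\|h\|_2^2}\leq\frac{-\log\|h\|_2}{r_0T}=(1+o(1))\theta.
\end{align*}
Let $\delta=\|h\|_2^2/\log N$ and $\tilde h=(h-\delta)_+$. Then $\ip{\tilde h}{L\tilde h}\leq\ip h{Lh}$ and $\|\tilde h\|_2^2\geq\|h\|_2^2-2\delta$. The support $U$ of $\tilde h$ thus satisfies $\Lambda\leq(1+o(1))\theta$ and $|U|\leq1/\delta=N^{2r_0+o(1)}$.

Fix $r\in(0,1)$, and let $N^Z$ be the largest entry of $M_{rT}$, so that $-1\leq Z\leq0$. The vector of Proposition~\ref{p:trap} satisfies $\|f_{rT}\|_\infty\leq|U|N^Z+1/N\leq2|U|N^Z$. Hence $\liminf\EE Z\geq-r-2r_0$ for every $r_0$, and so $\liminf\EE Z\geq-r$. On the other hand, Proposition~\ref{p:smooth} gives $N^Z\prec N^{-r}$, so $\EE(Z+r)_+\to0$. It follows that $Z\to-r$ in probability. Since $P(rT)$ has the law of $M_{rT}$ and $\max_k\omega_k\prec1$, we conclude that $\Err(rT)\to\infty$ in probability.
\end{IEEEproof}
\end{theorem}

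For the usual protocols, the hypothesis takes a simple form.

\begin{corollary}
\label{c:graphs}
Consider connected graphs with $q_{ij}=1/d_{\min}$ on every edge, where $d_{\min}$ is the minimum degree. If $T_\varepsilon/\log N\to\infty$, then Theorems~\ref{t:up} and~\ref{t:main} apply. On regular graphs, this is the protocol in which each node sends at rate one to a uniform neighbor, and the condition is equivalent to \eqref{H}.
\begin{IEEEproof}
We use the classical argument for return probabilities on regular graphs, see~\cite[Ch.~6]{aldous}. Let $h=H_te_k$, $F=\|h\|_2^2$ and $y=\max h\geq F$, and suppose $F\geq4/N$. The set $U=\{h>y/2\}$ has $m\leq2/y\leq N/2$ nodes. Take a shortest path from a maximizer of $h$ to $V\setminus U$, and let $l$ be its length. Its first $l-1$ nodes have all their neighbors in $U$, and no node is adjacent to more than three of them. So $(l-1)d_{\min}\leq3m$.

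If $d_{\min}\leq2m$, the path gives $-F'=\sum_eq_e(\nabla h)^2\geq y^2/(4ld_{\min})\geq y^3/40$. Otherwise, the maximizer has at least $d_{\min}/2$ neighbors outside $U$, and $-F'\geq y^2/8$. In both cases $F'\leq-F^3/40$. Therefore $\rho(t)^2\leq\max(4/N,\sqrt{20/t})$, which gives \eqref{H}. The converse for regular graphs follows from $\rho(t)^2\geq e^{-t}$.
\end{IEEEproof}
\end{corollary}

We say that the protocol has \emph{cutoff} if $\tau_\varepsilon/\tau_{\varepsilon'}\to1$ in probability for all $\varepsilon,\varepsilon'\in(0,1)$. The criterion of Chen and Saloff-Coste~\cite{chen} for reversible Markov chains now extends to the random protocol.

\begin{corollary}
Under \eqref{H}, the protocol has cutoff if and only if $\lambda T_\varepsilon\to\infty$.
\begin{IEEEproof}
For $\varepsilon'<\varepsilon$, \eqref{eq:d} gives $0\leq T_{\varepsilon'}-T_\varepsilon\leq\lambda^{-1}\log(\varepsilon/\varepsilon')$, and $T_\varepsilon\geq\lambda^{-1}\log(1/\varepsilon)$ for every $\varepsilon$. All these times are thus of the same order, so \eqref{H} and Theorem~\ref{t:main} hold for all of them. If $\lambda T_\varepsilon\to\infty$, their ratios tend to $1$. If $\lambda T_\varepsilon$ is bounded along a subsequence, then $T_{\varepsilon'}\geq2T_\varepsilon$ along it for a small fixed $\varepsilon'$.
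\end{IEEEproof}
\end{corollary}

\section{Special case of fully connected graphs}
\label{sec:full}

Let $q_{ij}=1/(N-1)$ for $i\neq j$. Then $T_\varepsilon\sim2\log N$ and \eqref{H} fails. Here consensus is delayed by rare chains of messages along which a piece of mass is halved unusually few times. Let $c_*=3.6926\ldots$ be the root larger than $1$ of $e^{c-1}=4c$, and set
\begin{align*}
\alpha=1+\log_2c_*\approx2.885,\qquad\beta=1-2^{1-\alpha}=1-1/c_*\approx0.729.
\end{align*}
We will use $2<\alpha<3$, $0<\beta-\alpha/4<0.01$ and $(1+\alpha)/\beta=c_*/\log2<6$.

\begin{proposition}
\label{p:fullup}
For $c>c_*$, we have $\Err(c\log_2N)\to0$ in probability.
\begin{IEEEproof}
By monotonicity, we may assume that $t=c\log_2N\leq6\log N$. Fix a node $l$ and let $z_k=P_{lk}-\omega_k/N$. Then $\sum_kz_k=0$, and a message $(i,j)$ replaces $(z_i,z_j)$ by $(z_i/2,z_j+z_i/2)$. Set
\begin{align*}
X=\sum_k|z_k|^\alpha,\qquad Y=\|z\|_2^\alpha,\qquad U=\sum_k|z_k/\omega_k|^\alpha,
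\end{align*}
which are initially at most $1$, and let $\mathcal L$ denote the generator. Fix $0<\eta<\beta-\alpha/4$. Taylor's formula and the subadditivity of $|\cdot|^{\alpha-2}$ give
\begin{align*}
|a+b|^\alpha\leq|a|^\alpha+\alpha|a|^{\alpha-2}ab+C|a|^{\alpha-2}b^2+|b|^\alpha.
\end{align*}
We apply this with $a=z_j$ and $b=z_i/2$. The linear terms have a nonpositive sum, since $\sum_{i\neq j}z_i=-z_j$. By Young's inequality,
\begin{align*}
\mathcal LX\leq-\beta X+\frac CN\|z\|_2^2\sum_j|z_j|^{\alpha-2}\leq-(\beta-\eta)X+C_\eta N^{1-\alpha/2}Y.
\end{align*}
A message changes $S=\|z\|_2^2$ by $\Delta=z_iz_j-z_i^2/2$, so $\mathcal LS\leq-S/2$. As $1<\alpha/2<2$, we have $(S+\Delta)^{\alpha/2}\leq S^{\alpha/2}+\frac\alpha2S^{\alpha/2-1}\Delta+C|\Delta|^{\alpha/2}$. Hence
\begin{align*}
\mathcal LY\leq-\tfrac\alpha4Y+CX.
\end{align*}
These two inequalities show that $\EE Y+(\log N)\EE X$ decays at rate at least $\alpha/4-o(1)$. So $\EE Y(u)\leq N^{o(1)}e^{-\alpha u/4}$ for $u\leq t$. Inserting this in the first one gives, for large $N$,
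\begin{align*}
\EE X(u)\leq e^{-(\beta-\eta)u}+N^{1-\alpha/2+o(1)}e^{-\alpha u/4}\leq2e^{-(\beta-\eta)u}.
\end{align*}

It remains to divide by the weights. A message $(i,j)$ leaves the $i$-th term of $U$ unchanged, and replaces the $j$-th term by at most $C(|z_i|^\alpha+|z_j|^\alpha)/(\omega_i+\omega_j)^\alpha$. Let $\nu$ be the fraction of nodes with weight at most $\delta$. Then
\begin{align*}
\mathcal LU\leq-(1-C_0\nu)U+C_0\delta^{-\alpha}X,
\end{align*}
with an absolute constant $C_0$. It follows that $\EE[U(t)e^{-C_0\int_0^t\nu}]\leq C_\delta e^{-(\beta-\eta)t}$. Summing over $l$,
\begin{align*}
\EE\Big[\Err(t)^\alpha e^{-C_0\int_0^t\nu}\Big]\leq C_\delta N^{1+\alpha}e^{-(\beta-\eta)t}\leq C_\delta N^{-\eta'},
\end{align*}
where $\eta'>0$ does not depend on $\delta$, provided $\eta$ is small. By \eqref{eq:tight}, $\EE\nu\to0$ as $\delta\to0$, uniformly in $N$ and in time. By Markov's inequality, we can choose $\delta$ so that $C_0\int_0^t\nu\leq\frac12\eta'\log N$ with probability as close to $1$ as we wish. The result follows.
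\end{IEEEproof}
\end{proposition}

For the converse, we use an embedded Galton--Watson process, as is classical for the extremes of branching random walks~\cite{biggins}.

\begin{proposition}
\label{p:fulllow}
For $0<c<c_*$, we have $\Err(c\log_2N)\to\infty$ in probability.
\begin{IEEEproof}
Fix $\eta\in(0,1)$ and a large integer $h$, and cut time into blocks of length $s=c_*h$. At the start of a block, we have $a\leq N/\log N$ tokens on distinct nodes, each with a counter set to $0$. When a node holding a token with counter $j<h$ sends a message, the token is replaced by two tokens with counter $j+1$. One stays at the sender, and the other goes to the receiver, unless the receiver is occupied, in which case it is lost. A token with counter $h$ is removed when its node sends.

At most $2^ha$ nodes are occupied, so a new token is lost with conditional probability at most $2^{h+1}/\log N$. We discard further new tokens at random to make this probability exact. The families of the $a$ initial tokens are then independent, and each has size at most $2^h$. The mean number of tokens with counter $h$ in a family at the end of the block is $(1-o(1))m$, where
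\begin{align*}
m=e^{-s}\frac{(2s)^h}{h!}=2^{-h+O(\log h)}
\end{align*}
by Stirling's formula and the definition of $c_*$. By Hoeffding's inequality, at least $ma/2$ tokens remain, except with probability $e^{-c_ha}$ for some $c_h>0$. We keep $\lceil ma/2\rceil$ of them for the next block.

Start with $\lfloor N/\log N\rfloor$ tokens and run $n=\lfloor(1-\eta)(\log_2N)/h\rfloor$ blocks. If $h$ is large, then with probability tending to one, at least $N^{\eta/2}$ tokens remain after each block. A final token at $k$ that descends from a token at $i$ shows that $P_{ik}(ns)\geq2^{-nh}\geq N^{\eta-1}$. By \eqref{eq:always}, $\Err(ns)\to\infty$ in probability. Finally, $ns\sim(1-\eta)c_*\log_2N$ and $\eta$ is arbitrary.
\end{IEEEproof}
\end{proposition}

Propositions~\ref{p:fullup} and~\ref{p:fulllow} together give the consensus time.

\begin{theorem}
\label{t:full}
On the fully connected graph, for every fixed $\varepsilon>0$,
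\begin{align*}
\tau_\varepsilon/\log_2N\longrightarrow c_*=3.6926\ldots\quad\text{in probability.}
\end{align*}
\end{theorem}

Consensus thus takes about $5.33\,N\log N$ messages. Both the mean dynamics and the single-source diffusion time of~\cite{picard} would suggest $2N\log N$.

\section{Examples}
\label{sec:ex}

We first take the chain studied in~\cite{picard}, with uniform edge sampling. The eigenvalues of $L$ are $1-\cos(\pi j/N)$, and the cosine eigenvectors give $d(2uN^2)\to2\sum_{j\geq1}e^{-\pi^2j^2u}$. Let $u_\varepsilon$ be the value of $u$ for which this limit equals $\varepsilon$. By Corollary~\ref{c:graphs}, consensus takes $(4u_\varepsilon+o(1))N^3$ messages, while diffusion takes only order $N^2$. The consensus time is concentrated for each $\varepsilon$, but there is no cutoff.

Next, we take the hypercube of dimension $n$, with $N=2^n$. Here $d(t)=(1+e^{-t/n})^n-1$, so $T_\varepsilon\sim n\log n$. This exceeds $\log N$ only by a factor of order $\log\log N$, which is enough for Corollary~\ref{c:graphs}. The protocol has cutoff at $n\log n$ messages per node.

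Finally, for the fully connected graph with $N=100$, the simulation in~\cite{picard} finds that a related bound on the relative spread of the columns of $P(t)$ becomes usable at about $25$ messages per node. Theorem~\ref{t:full} gives $c_*\log_2100\approx24.5$. This comparison is only indicative, since the theorem ignores lower order terms.

\section{Conclusion}

We have determined the first order of the termination time of asynchronous sum-weight gossip. On every symmetric network satisfying \eqref{H}, and in particular on every regular graph whose mixing time is of larger order than $\log N$, it equals the uniform mixing time of the mean dynamics. On the fully connected graph, the two times differ by an explicit factor. Our results are asymptotic in $N$, and we have not made the error terms explicit. They also leave open networks with nonsymmetric rates, and the exact constant on expanders of bounded degree.

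\end{document}
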